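# An Entropy Threshold and a Tempered Estimand for Robust Estimation on Long Questionnaires

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust estimator for categorical data of Welz (2024) discounts response patterns that occur more often than the model predicts. On a long questionnaire, nearly every observed pattern is of this kind, even if all respondents are attentive. I ask what the estimator then estimates when it is fitted to the joint table. For log-linear models and samples that are not too small, a finite-sample bound ties the fit to the parameter $\beta\theta_*$. Here $\theta_*$ is the truth, and $\beta>1$ lowers its entropy to $\log(cN)$, for sample size $N$ and tuning constant $c$. For many independent binary items with bounded difficulties, there is a sharp threshold where $\log N$ equals the true entropy. Above it, the estimator is consistent under any contamination fraction below one half. Below it, every fixed finite $c$ is inconsistent on clean data, and a single contaminating distribution defeats all $c$ at once. In the range where the limit is $\beta\theta_*$, an exponentially small fraction of identical responses takes over the fit, and I determine the exponent. In a one-factor model for $k$ exchangeable binary items with known threshold zero, the loading is overestimated whenever $k^{-1}\log N$ has a limit in $(0,\log 2)$.

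KEYWORDS: Minimum disparity estimation, sparse tables, entropy, breakdown, inattentive responding
JEL CODES: C13, C18, C35, C83.

## 1 Introduction

Robust methods for categorical data judge a response pattern by comparing its frequency with its model probability. Welz (2024) builds a general estimator on this idea, using a loss of Ruckstuhl & Welsh (2001). It acts like maximum likelihood on cells whose frequency is at most $c$ times their probability, and caps the influence of the others. It is proposed for essentially any categorical model, including the Rasch model. In the accompanying application it returns stronger correlations and loadings than conventional methods, which is read as evidence of inattentive responding.

The smallest positive frequency in a sample of size $N$ is $1/N$. A pattern with probability below $1/(cN)$ is therefore discounted merely for having been observed, and on a long questionnaire this applies to almost every respondent. *What does the estimator estimate in that situation, and can it strengthen the apparent structure when nobody is inattentive?*

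I show that it can, and by how much.

1. In a log-linear model that can approximate point masses, the fitted entropy never exceeds $\log(cN^2)$, whatever the data (Theorem 1).
2. Under an explicit sample size condition, the fit in a log-linear model is tied to $\beta\theta_*$, where $\beta>1$ brings the entropy down to $\log(cN)$. The Kullback–Leibler divergence between this distribution and the truth determines how many identical responses it takes to capture the fit (Theorem 2).
3. For independent binary items with bounded difficulties, consistency under contamination requires exponentially many respondents. The exact exponent is the entropy per item, and no choice of $c$, even a data-dependent one, lowers it (Theorems 3 and 4).
4. In a one-factor model for exchangeable binary items, the estimator behaves as if all respondents with moderate trait values had been deleted. With a known threshold of zero, this inflates the loading (Theorem 5).

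These results concern the joint table of all items. They do not apply to the pairwise polychoric correlations in Welz (2024) and Welz et al. (2024), whose tables remain small.

This paper belongs to the literature on minimum disparity estimation (Simpson, 1987; Lindsay, 1994). Its efficiency and breakdown results hold the sample space fixed (Park & Basu, 2004). So does the limit theory of Welz (2026), who adds maximum bias envelopes and turns to composite models when the joint table is too large. Kim (2026) passes to sum scores for the same reason. Empty cells are known to harm disparity estimators in small samples, and penalties have been proposed in response (Harris & Basu, 1994; Basu & Basu, 1998; Ghosh & Basu, 2018). Maximum likelihood, in contrast, can work in very sparse tables (Haberman, 1977). It is thus no surprise that sparsity is harmful. What I have not found in earlier work is the limit of the estimator in this regime, its breakdown exponent, or the impossibility of repair by tuning.

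Several ideas come from elsewhere. Powers of a distribution with prescribed entropy govern source coding below the entropy rate (Csiszár & Körner, 2011), and the use of Hölder's inequality in such problems goes back to Arimoto (1973). My sample size condition parallels freezing in the random energy model (Derrida, 1981). Maximum $L_q$-likelihood also targets a power of the truth (Ferrari & Yang, 2010). There the power is written into the loss, whereas here it arises from sampling.

Section 2 sets up the models and Section 3 contains the main results. Section 4 treats the factor model, and Section 5 concludes. All proofs are in Appendix A.

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. For a probability mass function $p$, write $H(p)=-\sum_z p(z)\log p(z)$ for its entropy and $\mu(p)$ for its mean vector. Further, $H_2(x)$ is the entropy of a Bernoulli($x$) variable, $\delta_z$ is the point mass at $z$, and $\Phi$ is the standard normal distribution function.

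## 2 Setup and modeling framework

### 2.1 Notation and examples

Let $\mathcal Z$ be a set of $m\ge2$ response patterns. A *log-linear model* has probabilities
$$p_\theta(z)\propto\exp\{\theta^\top t(z)\},\qquad \theta\in\mathbb R^d,$$
for a given statistic $t$. Let $\mathcal M$ be the closure of this family in the probability simplex, so that estimates always exist. The true distribution is $p_*=p_{\theta_*}$.

**Example 1** (Independent items). Take $\mathcal Z=\{0,1\}^k$ and $p_\theta(z)\propto e^{-\theta^\top z}$. Item $j$ has difficulty $\theta_j$ and is answered correctly with probability $\pi(\theta_j)$, where $\pi(t)=1/(1+e^t)$.

**Example 2** (Rasch model within a score group). Use the same formula on the patterns with a given score $\sum_jz_j=S$, where $0<S<k$. This is the conditional Rasch model of Welz (2024, Appendix A) for one score group.

In both examples, $\mathcal M$ contains every point mass.

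### 2.2 Tempering

For $\beta>0$, the *tempered* version of $p$ is $p^{[\beta]}=p^\beta/\sum_zp(z)^\beta$. Since $p_\theta^{[\beta]}=p_{\beta\theta}$, the set $\mathcal M$ is closed under tempering. A value $\beta>1$ multiplies all effects by $\beta$ and lowers the entropy, unless $p$ is uniform on its support.

### 2.3 Conceptualization of contamination

A *clean sample* consists of $N$ independent draws from $p_*$. A *contaminated sample* consists of $N$ independent draws from
$$f_\varepsilon=(1-\varepsilon)p_*+\varepsilon h, \tag{1}$$
where $h$ is an arbitrary distribution on $\mathcal Z$. Theorem 2 instead lets an adversary replace observations of a clean sample. In every case, $\hat f$ denotes the relative frequencies of the sample at hand.

## 3 Methodology

### 3.1 The estimator

For $c\in[1,\infty)$, the estimator $\hat p$ minimizes $\sum_zp(z)\rho\{\hat f(z)/p(z)\}$ over $\mathcal M$, where
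$$\rho(x)=\begin{cases}x\log x,&x\le c,\\ x(\log c+1)-c,&x>c.\end{cases}$$
The constant $-c$ makes $\rho$ continuous. It is omitted in display (9) of Welz (2024) and present in the later versions. The choice $c=\infty$ is maximum likelihood. Define
$$\psi(f,r)=\begin{cases}r,&r\le f,\\ f\{1+\log(r/f)\},&r>f,\end{cases}\qquad \psi(0,r)=0 .$$
Then $p\,\rho(f/p)=f(\log c+1)-\psi(f,cp)$. Hence $\hat p$ maximizes the *overlap*
$$Q(p)=\sum_z\psi\{\hat f(z),c\,p(z)\}. \tag{2}$$
All statements below hold for every global maximizer.

An empty cell adds nothing to (2), and a cell observed once earns only logarithmic returns after its probability passes $1/(cN)$. The estimator therefore tries to give probability about $1/(cN)$ to as many observed patterns as possible. At most $cN$ patterns can be treated in this way.

### 3.2 Estimand

The first result needs no assumption on how the data arise.

**Theorem 1** (Entropy ceiling). *Let $c<\infty$, and let $\mathcal M$ contain the point mass at some observed pattern. Then*
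$$H(\hat p)\le\log(cN^2).$$

With $N=725$ and $c=1.6$, the values in the application of Welz (2024), the ceiling is below 20 bits. Such a fit is always less variable than twenty fair coin flips, however many items there are.

To locate the fit, suppose that $\beta>1$ solves
$$H(p_{\beta\theta_*})=\log(cN). \tag{3}$$
With $Z\sim p_{\beta\theta_*}$, put
$$D=\mathbb E\log\frac{p_{\beta\theta_*}(Z)}{p_*(Z)},\qquad v=\sqrt{2\operatorname{Var}\log p_{\beta\theta_*}(Z)},$$
$$\ell=1+\log(cN),\qquad \Gamma=(d+1)\log(m+1),\qquad \underline\varepsilon=\frac{e^{-D-2v}}{64\,\ell}.$$
Closeness to $p_{\beta\theta_*}$ is measured by the affinity
$$\mathcal A(p)=\sum_zp_{\beta\theta_*}(z)^{1-s}\,p(z)^{s},\qquad s=1-1/\beta .$$
It lies in $[0,1]$ and equals one only at $p=p_{\beta\theta_*}$.

**Theorem 2** (Tempered estimand and breakdown). *Consider a log-linear model in which (3) holds with $\beta>1$, and suppose that $N\underline\varepsilon\ge\Gamma$. With probability at least $1-1/\Gamma$, a clean sample has both of the following properties.*

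*(a) After any replacement of at most $N\underline\varepsilon$ observations, including none,*
$$-\log\mathcal A(\hat p)\le 2v+\log(32\ell).$$

*(b) If $\delta_{z_0}\in\mathcal M$ and any $\varepsilon N\ge1$ observations are replaced by $z_0$, then*
$$\hat p(z_0)\ge1-3\ell e^{-D}/\varepsilon .$$

The fraction of identical responses that captures the fit is thus $e^{-D}$, up to factors of order $\ell$ and $\ell e^{2v}$. Part (a) remains true if the maximization is restricted to a closed subset of $\mathcal M$ that contains $p_{\beta\theta_*}$, so a compact parameter space does not remove the effect.

**Corollary 1.** *In Examples 1 and 2, one has $v\le\beta\|\theta_*\|$, and the conclusion of Theorem 2(a) implies*
$$\|\mu(\hat p)-\mu(p_{\beta\theta_*})\|^2\le\frac{\beta^2}{\beta-1}\big\{2\beta\|\theta_*\|+\log(32\ell)\big\}.$$

If the difficulties are bounded and $\beta$ stays in a compact subset of $(1,\infty)$, the right side is $O(\sqrt k)$. The squared distance per item then vanishes.

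### 3.3 Assumptions

For the limit theory, let the number of items grow.

**Assumption Set A.** *The model is that of Example 1, $k\to\infty$, and:*

*A.1 $\max_j|\theta_{*,j}|\le B$ for a constant $B$,*

*A.2 the empirical distribution of the $\theta_{*,j}$ converges weakly to some $F$ with $F(\{0\})=0$,*

*A.3 $N\to\infty$ and $k^{-1}\log N\to R\in[0,\infty)$.*

Assumption A.1 excludes almost deterministic items. Assumption A.2 ensures that the following limits exist and that tempering can reach any positive entropy rate below the true one. Assumption A.3 includes polynomial sample sizes as the case $R=0$.

The entropy of $p_{\beta\theta_*}$, its cross-entropy with respect to $p_*$, and their difference converge, per item, to
$$\mathsf H(\beta)=\int H_2\{\pi(\beta t)\}\,dF(t),\qquad \mathsf C(\beta)=\int\{t\,\pi(\beta t)+\log(1+e^{-t})\}\,dF(t),$$
and $\mathsf D(\beta)=\mathsf C(\beta)-\mathsf H(\beta)$. Moreover,
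$$k^{-1}\log\sum_zp_*(z)^\beta\to\Lambda(\beta)=\mathsf H(\beta)-\beta\,\mathsf C(\beta).$$
Differentiation gives $\mathsf C'<0$, $\mathsf H'=\beta\,\mathsf C'$ and $\Lambda'=-\mathsf C$.

On $[1,\infty)$, therefore, $\mathsf H$ decreases strictly to zero and $\mathsf D$ increases strictly from zero. They cross at a unique point $\beta_0$. Put
$$R_1=\mathsf H(1)=\mathsf C(1),\qquad R_0=\mathsf H(\beta_0)=\tfrac12\mathsf C(\beta_0)<\tfrac12R_1 .$$
Thus $R_1$ is the true entropy per item. I call the estimator *consistent* if
$$\operatorname{err}(\hat p)=k^{-1}\|\mu(\hat p)-\mu(p_*)\|^2$$
tends to zero in probability. Maximum likelihood on clean data is consistent for every $R$.

### 3.4 Asymptotic analysis

**Theorem 3** (Entropy threshold). *Grant Assumption Set A and fix $c\in[1,\infty)$.*

*(a) Let $R>R_1$ and $\varepsilon\in[0,1/2)$. There is a constant $L=L(c,\varepsilon)$ such that, under (1) with any sequence of distributions $h$, the probability that $\operatorname{err}(\hat p)\le L^2/k$ tends to one.*

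*(b) Let $R_0<R<R_1$, and let $\beta>1$ solve $\mathsf H(\beta)=R$. On clean data,*
$$k^{-1}\|\mu(\hat p)-\mu(p_{\beta\theta_*})\|^2\to0\quad\text{in probability}.$$
*For any $0<\eta<\mathsf D(\beta)$, this remains true if a fraction at most $e^{-k\{\mathsf D(\beta)+\eta\}}$ of the observations is replaced arbitrarily. If a fraction at least $e^{-k\{\mathsf D(\beta)-\eta\}}$ is replaced by one pattern $z_0$, then $\hat p(z_0)\to1$ in probability.*

*(c) For every $R<R_1$, there is $\kappa>0$ such that, on clean data, $\operatorname{err}(\hat p)\ge\kappa$ with probability tending to one.*

In part (b), all but a vanishing fraction of the estimated difficulties approach $\beta$ times their true values. For illustration, let every item have success probability $0.3$, so that $R_1\approx0.611$ and $R_0\approx0.200$. Table 1 evaluates the limits.

| $R$ | Inflation factor $\beta$ | Fitted success probability | Breakdown exponent $\mathsf D(\beta)$ |
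|---|---|---|---|
| above 0.611 | 1 | 0.300 | none |
| 0.526 | 1.5 | 0.219 | 0.017 |
| 0.432 | 2 | 0.155 | 0.057 |
| 0.261 | 3 | 0.073 | 0.157 |

Table 1: Limits in Theorem 3 when every true success probability is 0.3.

Equation (3) suggests a remedy, which is to let $c$ grow with the number of items. The next theorem shows that this cannot deliver robustness. Write $\hat p_c$ for the estimator with tuning constant $c$.

**Theorem 4** (No tuning constant helps). *Grant Assumption Set A with $R<R_1$, and fix $\varepsilon\in(0,1/2)$. There are $b>1$ and $\kappa>0$ such that, under (1) with $h=p_{b\theta_*}$,*
$$\mathbb P\Big[\inf_{c\in[1,\infty]}\operatorname{err}(\hat p_c)\ge\kappa\Big]\to1 .$$

Since the infimum is inside the probability, even an oracle choice of $c$ fails. Together with Theorem 3(a), this makes $R_1$ the exact exponent of the sample size that the estimator needs for consistency under contamination.

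The statistical problem itself is much easier. For small $\varepsilon$, the multivariate trimmed mean of Lugosi & Mendelson (2021) has squared error per item of order $1/N+\varepsilon/k$, without any exponential requirement.

### 3.5 Other disparities

The proof of Theorem 2(a) uses the loss only through
$$O(p)\le Q(p)\le\ell\,O(p),\qquad O(p)=\sum_z\min\{\hat f(z),c\,p(z)\}. \tag{4}$$
For $c=1$ and $N\ge2$, these inequalities also hold for two other estimators. The minimum total variation estimator has $Q=O$. The minimum negative exponential disparity estimator has $Q=(1-e^{-1})^{-1}\sum_zp(1-e^{-\hat f/p})$. Theorem 2(a) and Corollary 1 therefore cover both.

The minimum Hellinger distance estimator, which maximizes $\sum_z\sqrt{\hat f(z)p(z)}$, is tempered by a different amount.

**Proposition 1** (Hellinger distance). *Grant Assumption Set A with $-\Lambda(2)/2<R<R_1$. Let $\beta=2$ if $R\le\mathsf C(2)$, and otherwise let $\beta\in(1,2)$ solve $\mathsf C(\beta)=R$. On clean data, the minimum Hellinger distance estimator $\tilde p$ satisfies*
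$$k^{-1}\|\mu(\tilde p)-\mu(p_{\beta\theta_*})\|^2\to0\quad\text{in probability}.$$

In the setting of Table 1, this estimator doubles the difficulties for all $R$ between $0.273$ and $0.488$.

## 4 Implications for structural equation modeling

Factor models are not log-linear, so they need a separate argument. Let
$$Z_j=\mathbb 1\{\nu+\sigma\xi+e_j>0\},\qquad j=1,\dots,k,$$
with independent standard normal variables $\xi,e_1,\dots,e_k$. This is a one-factor model with common loading $\sigma/\sqrt{1+\sigma^2}$. The parameter $\theta=(\nu,\sigma)$ ranges over a compact set $\Theta\subset\mathbb R\times(0,\infty)$ that contains the truth $\theta_*$.

Let $g_\theta$ be the $\mathrm N(\nu,\sigma^2)$ density, and let $\hat\theta$ maximize $Q(p_\theta)$ on the joint table. For $R\in(0,\log2)$, define $t_R>0$ by $H_2\{\Phi(t_R)\}=R$.

**Theorem 5** (Inflated loadings). *Fix $c\in[1,\infty)$. Let the sample be clean, $k\to\infty$, and $k^{-1}\log N\to R\in(0,\log2)$.*

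*(a) Uniformly on $\Theta$ and in probability,*
$$Q(p_\theta)\to Q_R(\theta)=\int_{|t|>t_R}\psi\{g_{\theta_*}(t),c\,g_\theta(t)\}\,dt .$$

*(b) Let $\Theta=\{0\}\times[\underline\sigma,\overline\sigma]$ with $\overline\sigma>\max\{\sigma_*,t_R\}$. Then, for some $\eta>0$,*
$$\mathbb P\big[\hat\sigma>\max\{\sigma_*,t_R\}+\eta\big]\to1 .$$

Part (a) says that respondents whose trait $\nu_*+\sigma_*\xi$ lies in $(-t_R,t_R)$ drop out of the criterion. Their answers are too varied for any pattern to recur.

Part (b) gives a lower bound on the estimated loading that does not depend on the true one. If $N=2^{k/2}$, then $t_R\approx1.23$. The estimated loading then exceeds $0.77$ with probability tending to one, however small the fixed positive true loading is. On a joint table, a stronger robust loading is therefore not by itself evidence of inattentive responding.

## 5 Conclusion

A loss that compares frequencies with probabilities cannot tell an outlying pattern from a pattern that is rare only because the questionnaire is long. In the models studied here, the consequence is systematic. The estimator exaggerates the structure by a computable amount, and for independent items it regains consistency under contamination only once $\log N$ exceeds the entropy. Comparing $\log N$ with the entropy of a maximum likelihood fit is thus a sensible precaution before the estimator is applied to a joint table.

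Three limitations remain. The constants in Theorem 2 are conservative, so Table 1 describes limits and does not guarantee finite-sample accuracy. For $R\le R_0$, I prove inconsistency but do not identify the limit, and the boundary $R=R_1$ is not treated. Finally, Theorem 5(b) requires exchangeable items and a known threshold.

## A Proofs

The argument $z$ is suppressed in sums where no confusion can arise.

### A.1 Lemmas

**Lemma A.1.** *The function $\psi$ has the following properties.*

*(i) It is nondecreasing in both arguments and homogeneous of degree one. Moreover,*
$$\sum_z\psi(f_z,r_z)\le\psi\Big(\sum_zf_z,\sum_zr_z\Big),\qquad \psi(f+f',r)\le\psi(f,r)+\psi(f',r).$$

*(ii) The map $u\mapsto\psi(f,e^u)$ is convex, with derivative $\min(f,e^u)$.*

*(iii) One has $\min(f,r)\le\psi(f,r)\le r$. If $r\le c$ and $f\in\{0\}\cup[1/N,1]$, then*
$$\psi(f,r)\le\ell\min(f,r),\qquad \min(f,r)\le f\min(1,Nr).$$
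*In particular, (4) holds. The last inequality holds for all $r\ge0$.*

*Proof.* One has $\psi(f,r)=\inf_{0<a\le1}\{ar+f\log(1/a)\}$. This gives monotonicity, homogeneity, concavity and the first inequality in (i). The second follows from concavity in $f$ and $\psi(0,r)=0$. Parts (ii) and (iii) follow directly from the definition. ■

**Lemma A.2.** *For a clean sample from a log-linear model, the following holds with probability at least $1-e^{-\Gamma}$. For all $p\in\mathcal M$ and all nondecreasing $g:[0,1]\to[0,1]$,*
$$\sum_z\hat f\,g(p)\le2\sum_zp_*\,g(p)+2\Gamma/N .$$

*Proof.* Each set $\{z:g(p(z))>y\}$ equals $\{z:p(z)>y'\}$ for some real $y'$ that is not a value of $p$. It therefore equals $\{z:p_\theta(z)>y'\}$ for any $p_\theta$ close enough to $p$. Such a set is cut out of $\{t(z):z\in\mathcal Z\}$ by a halfspace.

Halfspaces in $\mathbb R^d$ have Vapnik–Chervonenkis dimension $d+1$. By Sauer (1972), they cut at most $(m+1)^{d+1}=e^\Gamma$ subsets out of $m$ points.

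For a fixed set $A$, one has $\mathbb E\,e^{N\hat f(A)}\le e^{2Np_*(A)}$. Markov's inequality gives $\hat f(A)\le2p_*(A)+2\Gamma/N$ except with probability $e^{-2\Gamma}$. Take a union bound and integrate over $y\in[0,1]$. ■

**Lemma A.3.** *Let $K$ be the number of cells of a set $T$ that are occupied by a clean sample, and let $M=\sum_{z\in T}\min\{1,Np_*(z)\}$. Then $\mathbb P[K<M/4]\le8/M$.*

*Proof.* Since $1-(1-p)^N\ge\frac12\min(1,Np)$, one has $\mathbb EK\ge M/2$. Occupancy indicators are negatively correlated, because $(1-p-p')^N\le(1-p)^N(1-p')^N$. Hence $\operatorname{Var}K\le\mathbb EK$, and Chebyshev's inequality applies. ■

**Lemma A.4.** *In Examples 1 and 2, every $p\in\mathcal M$ has covariance matrix of operator norm at most $1/2$ and satisfies*
$$\log\mathbb E_p\,e^{u^\top(Z-\mu(p))}\le\|u\|^2/4\qquad\text{for all }u\in\mathbb R^k.$$
*For $p,p'\in\mathcal M$ and $0<s<1$,*
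$$\sum_zp'^{\,1-s}p^{s}\le\exp\{-s(1-s)\|\mu(p)-\mu(p')\|^2\}.$$

*Proof.* By continuity, it suffices to prove the first two claims for $p=p_\theta$. In Example 1, the covariance matrix is diagonal with entries at most $1/4$.

In Example 2, fix two items and let $e_r$ be the elementary symmetric polynomials in the weights $e^{-\theta_j}$ of the other items. Newton's inequality $e_{S-2}\,e_S\le e_{S-1}^2$ shows that the two items have nonpositive covariance. Each row of the covariance matrix sums to zero, because the score is constant. The absolute row sums are therefore at most $1/2$, and so is the operator norm.

The Hessian of the log moment generating function at $u$ is the covariance matrix under $p_{\theta-u}$. This gives the second claim.

For the third, Hölder's inequality yields
$$\sum_z\big(p'e^{su^\top z}\big)^{1-s}\big(p\,e^{-(1-s)u^\top z}\big)^{s}\le\exp\Big[s(1-s)\big\{u^\top(\mu(p')-\mu(p))+\|u\|^2/4\big\}\Big].$$
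The left side equals $\sum p'^{\,1-s}p^s$. Take $u=2\{\mu(p)-\mu(p')\}$. ■

### A.2 Proof of Theorem 1

Put $w=\min(\hat f,c\hat p)$ and $W=\sum_zw(z)$. I first show that $W\ge1/N$. This is immediate if some occupied cell has $c\hat p\ge\hat f$. Otherwise $W=Q(\hat p)$, and comparison with the point mass at an observed pattern gives $Q(\hat p)\ge1/N$.

The function $\beta\mapsto Q(\hat p^{[\beta]})$ is maximal at $\beta=1$. On the support of $\hat p$, the derivative of $\log\hat p^{[\beta]}$ at $\beta=1$ is $\log\hat p+H(\hat p)$. By Lemma A.1(ii),
$$\sum_{z:\,w(z)>0}w\,\{\log\hat p+H(\hat p)\}=0 .$$
Since $\hat p\ge w/c$, it follows that
$$H(\hat p)=\sum_{w>0}\frac wW\log\frac1{\hat p}\le H(w/W)+\log\frac cW .$$
The distribution $w/W$ has at most $N$ support points, so the right side is at most $\log N+\log(cN)$. ■

### A.3 Proof of Theorem 2 and Corollary 1

Write $\bar p=p_{\beta\theta_*}$. The ratio $p_*/\bar p$ is proportional to $\bar p^{-s}$. Taking the expectation of its logarithm under $\bar p$ and using (3) identifies the constant:
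$$p_*=e^{-D}\,\bar p\,(cN\bar p)^{-s}. \tag{A.1}$$
In the next two steps, $O$ and $Q$ refer to the clean sample.

*Upper bound.* Apply Lemma A.1(iii), then Lemma A.2 with $g(y)=\min(1,cNy)$, then the bound $\min(1,y)\le y^s$, and finally (A.1). On the event of Lemma A.2, for all $p\in\mathcal M$,
$$O(p)\le2\sum_zp_*(cNp)^s+\frac{2\Gamma}N=2e^{-D}\mathcal A(p)+\frac{2\Gamma}N. \tag{A.2}$$

*Lower bound.* Let $T=\{z:|\log(cN\bar p(z))|\le v\}$. By (3) and Chebyshev's inequality, $\bar p(T)\ge1/2$. On $T$, equation (A.1) gives $p_*\ge e^{-D-v}\bar p$, and also $Ne^{-D-v}\bar p\le1$. Hence, in Lemma A.3,
$$M\ge\tfrac12Ne^{-D-v}\ge32\Gamma .$$
Except with probability $1/(4\Gamma)$, at least $\frac18Ne^{-D-v}$ cells of $T$ are occupied. Each contributes at least $e^{-v}/N$ to $O(\bar p)$, so
$$O(\bar p)\ge\tfrac18e^{-D-2v}. \tag{A.3}$$
The two failure probabilities sum to at most $e^{-\Gamma}+1/(4\Gamma)\le1/\Gamma$.

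*Part (a).* Replacing at most $N\underline\varepsilon$ observations changes $O(p)$ by at most $\underline\varepsilon$. Apply (4) to the altered sample and compare $\hat p$ with $\bar p$. By (A.2) and (A.3),
$$\tfrac18e^{-D-2v}-\underline\varepsilon\le\ell\big\{2e^{-D}\mathcal A(\hat p)+2\Gamma/N+\underline\varepsilon\big\}.$$
Since $\Gamma/N\le\underline\varepsilon$, the error terms total at most $4\ell\underline\varepsilon=\frac1{16}e^{-D-2v}$. Thus $\mathcal A(\hat p)\ge e^{-2v}/(32\ell)$.

*Part (b).* By (4) and (A.2), the clean criterion is at most $3\ell e^{-D}$ on $\mathcal M$. The altered frequencies are at most the clean ones plus $\varepsilon\delta_{z_0}$. By Lemma A.1(i), the altered criterion at $\hat p$ is therefore at most
$$3\ell e^{-D}+\psi\{\varepsilon,c\hat p(z_0)\}.$$
At $\delta_{z_0}$ it is at least $\psi(\varepsilon,c)$. Consequently,
$$3\ell e^{-D}\ge\psi(\varepsilon,c)-\psi\{\varepsilon,c\hat p(z_0)\}=\int_{\hat p(z_0)}^1\min(\varepsilon/y,c)\,dy\ge\varepsilon\{1-\hat p(z_0)\}.$$

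*Corollary 1.* By Lemma A.4, $v^2=2\operatorname{Var}(\beta\theta_*^\top Z)\le\beta^2\|\theta_*\|^2$. Combine part (a) with the last claim of that lemma, using $s(1-s)=(\beta-1)/\beta^2$. ■

### A.4 Proof of Theorem 3

For fixed $b,\gamma>0$ and $Z\sim p_{b\theta_*}$, the variable $-k^{-1}\log p_{\gamma\theta_*}(Z)$ has variance $O(1/k)$. Hence, in probability,
$$-k^{-1}\log p_{\gamma\theta_*}(Z)\to\gamma\,\mathsf C(b)+\Lambda(\gamma)\ge\mathsf H(b). \tag{A.4}$$
The inequality holds because a cross-entropy is at least the entropy.

*Part (a).* Let $g(z)$ be the number of uncontaminated observations in cell $z$, divided by $N$. Put $\Delta=\sum_z|g-(1-\varepsilon)p_*|$. The set $T=\{p_*\ge e^{-k(R+R_1)/2}\}$ has $|T|=o(N)$, and $p_*(T)\to1$ by (A.4). Therefore
$$\mathbb E\Delta\le\sqrt{|T|/N}+2p_*(T^c)\to0 .$$
By Lemma A.1(i),
$$Q(p_*)\ge\psi(1-\varepsilon,c)-\psi(\Delta,c).$$

Now let $p\in\mathcal M$ satisfy $\|\mu(p)-\mu(p_*)\|\ge L$. Let $A$ be the set of patterns closer to $\mu(p_*)$ than to $\mu(p)$. By Lemma A.4 and Chernoff's bound, $p(A)$ and $p_*(A^c)$ are both at most $e^{-L^2/4}$. The contaminating observations have total frequency at most $\varepsilon+\Delta$, so $\hat f(A^c)\le\varepsilon+2\Delta+e^{-L^2/4}$. Lemma A.1 gives
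$$Q(p)\le ce^{-L^2/4}+\psi\big(\varepsilon+2\Delta+e^{-L^2/4},c\big).$$
The function $\psi(\cdot,c)$ is continuous, vanishes at zero and is strictly increasing on $[0,1]$, and $\varepsilon<1-\varepsilon$. For $L$ large and $\Delta$ small, all such $p$ thus have $Q(p)<Q(p_*)$.

*Part (b).* The functions $b\mapsto k^{-1}H(p_{b\theta_*})$ are decreasing and converge to $\mathsf H$. For large $k$, equation (3) therefore has a solution $\beta_k$, and $\beta_k\to\beta$. It follows that
$$D/k\to\mathsf D(\beta),\qquad v=O(\sqrt k),\qquad \ell=O(k),\qquad \Gamma\asymp k^2 .$$
Thus $\underline\varepsilon=e^{-k\mathsf D(\beta)+o(k)}$. Since $\beta<\beta_0$, one has $\mathsf D(\beta)<R_0<R$, so $N\underline\varepsilon\ge\Gamma$ eventually. Theorem 2 and Corollary 1 give all three claims, because $k^{-1}\|\mu(p_{\beta_k\theta_*})-\mu(p_{\beta\theta_*})\|^2\to0$.

*Part (c).* For $R>R_0$, this follows from part (b), since $\int\{\pi(\beta t)-\pi(t)\}^2dF(t)>0$. For $R\le R_0$, Theorem 1 gives
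$$k^{-1}\sum_jH_2\{\mu_j(\hat p)\}\le2R_0+o(1),$$
and $2R_0<R_1$. The same average at $p_*$ tends to $R_1$. As $H_2$ is uniformly continuous on $[0,1]$, $\operatorname{err}(\hat p)$ stays bounded away from zero. ■

### A.5 Proof of Theorem 4

Choose $b>1$ with $\mathsf H(b)>R$. Call an observation *tied* if another observation lies in its cell. By (A.4), $Nf_\varepsilon(Z)\to0$ in probability, both for $Z\sim p_*$ and for $Z\sim p_{b\theta_*}$. The expected fraction of tied observations is at most $\mathbb E\min\{1,Nf_\varepsilon(Z_1)\}$, which therefore tends to zero.

For $\gamma\ge1$, the mean of $k^{-1}\log(p_{\gamma\theta_*}/p_*)$ under $f_\varepsilon$ tends to
$$G(\gamma)=-(\gamma-1)\{(1-\varepsilon)\mathsf C(1)+\varepsilon\mathsf C(b)\}-\Lambda(\gamma).$$
Here $G(1)=0$ and $G'(1)=\varepsilon\{\mathsf C(1)-\mathsf C(b)\}>0$. Fix $\gamma>1$ with $G(\gamma)>0$, put $\eta=G(\gamma)/2$, and define
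$$u(z)=\log\{p_{\gamma\theta_*}(z)/p_*(z)\}-\eta k .$$
The function $u/k$ is uniformly bounded, and its sample mean tends to $\eta$. Let $u_+$ and $u_-$ be the positive and negative parts of $u$. With probability tending to one,
$$\sum_{i\text{ untied}}u_+(Z_i)>\sum_{i=1}^Nu_-(Z_i). \tag{A.5}$$
This event does not involve $c$. Assume from now on that it occurs.

Fix $c<\infty$ and put $r=ce^{\eta k}p_*$. Since $u$ is a strictly increasing affine function of $\log r$, there is $r_0>0$ such that $u$ has the sign of $r-r_0$. Let $a=\min(1,Nr_0)>0$.

- On cells with $u<0$, Lemma A.1(iii) gives $\min(\hat f,r)\le a\hat f$.
- On cells with $u>0$ that contain exactly one observation, $\min(\hat f,r)\ge a/N$.

Because $c\,p_{\gamma\theta_*}=re^u$, the convexity in Lemma A.1(ii) and (A.5) yield
$$Q(p_{\gamma\theta_*})-\sum_z\psi(\hat f,r)\ge\sum_z\min(\hat f,r)\,u\ge\frac aN\Big\{\sum_{i\text{ untied}}u_+(Z_i)-\sum_iu_-(Z_i)\Big\}>0 .$$
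By monotonicity of $\psi$, no $p$ with $p\le e^{\eta k}p_*$ maximizes $Q$. The same holds for $c=\infty$, since (A.5) gives $\sum_iu(Z_i)>0$, so that $p_{\gamma\theta_*}$ has a larger likelihood than any such $p$.

Finally, both outcomes of each item have true probability at least $1/(1+e^B)$. Every $p\in\mathcal M$ is a product distribution, so
$$\max_z\log\frac{p(z)}{p_*(z)}\le(1+e^B)\sum_j|\mu_j(p)-\mu_j(p_*)|\le(1+e^B)\,k\sqrt{\operatorname{err}(p)} .$$
The claim follows with $\kappa=\eta^2/(1+e^B)^2$. ■

### A.6 Proof of Proposition 1

Write $\mathsf H,\mathsf C,\Lambda$ for the values at $\beta$, and define $s$ and $\mathcal A$ with this $\beta$. In both cases of the proposition,
$$-\Lambda/\beta=\mathsf C-\mathsf H/\beta<R\le\mathsf C,\qquad(\beta-2)(R-\mathsf C)=0. \tag{A.6}$$

Since $N\hat f$ is an integer, $\sqrt{\hat f}\le N^{(\beta-1)/2}\hat f^{\beta/2}$. Hölder's inequality then gives
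$$\sum_z\sqrt{\hat fp}\le N^{(\beta-1)/2}\sum_z(\hat fp^s)^{\beta/2}p^{1-\beta/2}\le N^{(\beta-1)/2}\Big(\sum_z\hat fp^s\Big)^{\beta/2}.$$
Apply Lemma A.2 with $g(y)=y^s$, and note that $\sum p_*p^s=e^{k\Lambda/\beta+o(k)}\mathcal A(p)$. By (A.6), there is $\eta>0$ such that, with probability tending to one, for all $p\in\mathcal M$,
$$\sum_z\sqrt{\hat fp}\le e^{k\{(\beta-1)R+\Lambda\}/2+o(k)}\{\mathcal A(p)+e^{-\eta k}\}^{\beta/2}.$$

Let $T$ be the set on which $\log p_{\beta\theta_*}$ is within $v=O(\sqrt k)$ of its mean. It has $e^{k\mathsf H+o(k)}$ cells. Uniformly on $T$, one has $p_{\beta\theta_*}=e^{-k\mathsf H+o(k)}$ and $p_*=e^{-k\mathsf C+o(k)}$. By (A.6) and Lemma A.3, at least $e^{k(\mathsf H+R-\mathsf C)-o(k)}$ of these cells are occupied, with probability tending to one. Hence
$$\sum_z\sqrt{\hat fp_{\beta\theta_*}}\ge e^{k(\mathsf H/2+R/2-\mathsf C)-o(k)} .$$

The exponents in the last two displays differ by $k(\beta-2)(R-\mathsf C)/2=0$. Therefore $\mathcal A(\tilde p)\ge e^{-o(k)}$, and Lemma A.4 completes the proof. ■

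### A.7 Proof of Theorem 5

*Part (a).* Let $\gamma_\theta$ be the density of $\Phi(\nu+\sigma\xi)$ on $(0,1)$, and let $P_\theta(n)$ be the probability of score $n$. A pattern with score $n$ has probability $P_\theta(n)/\binom kn$. Furthermore,
$$(k+1)P_\theta(n)=\mathbb E\,\gamma_\theta(X),\qquad X\sim\mathrm{Beta}(n+1,k-n+1).$$

Fix a small $\eta>0$. For $n/k\in[\eta,1-\eta]$, the density of $X$ tends to zero uniformly outside $[\eta/2,1-\eta/2]$. Inside this interval, $\gamma_\theta(x)$ is positive and uniformly continuous in $(\theta,x)$. Thus
$$(k+1)P_\theta(n)-\gamma_\theta(n/k)\to0 \tag{A.7}$$
uniformly in $\theta\in\Theta$ and in such $n$. I also use the standard bounds $e^{kH_2(n/k)}/(k+1)\le\binom kn\le e^{kH_2(n/k)}$.

Split the patterns into three groups according to $x=n/k$.

*First group: $x\in I_\eta=\{x\in[\eta,1-\eta]:H_2(x)\le R-\eta\}$.* For large $k$, every such pattern has $Np_*(z)\ge e^{\eta k/2}$. Chernoff's bound and a union bound over at most $2^k$ patterns give $\max|\hat f/p_*-1|\to0$ in probability on this group. By monotonicity and homogeneity of $\psi$, its contribution to $Q(p_\theta)$ is
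$$\{1+o_{\mathbb P}(1)\}\sum_{n/k\in I_\eta}\psi\{P_{\theta_*}(n),cP_\theta(n)\}.$$
By (A.7), this converges uniformly in $\theta$ to $\int_{I_\eta}\psi(\gamma_{\theta_*},c\gamma_\theta)\,dx$.

*Second group: $H_2(x)\ge R+\eta$.* Here $p_\theta(z)\le(k+1)e^{-k(R+\eta)}$, and at most $N$ cells are occupied. Since $\psi(f,r)\le r$, the contribution is at most $cN(k+1)e^{-k(R+\eta)}\to0$.

*Third group: all remaining $x$.* Their total frequency converges in probability to their $\gamma_{\theta_*}$-measure $\kappa_\eta$, and $\kappa_\eta\to0$ as $\eta\to0$. By Lemma A.1(i), their contribution is at most $\psi(\kappa_\eta,c)+o_{\mathbb P}(1)$. By Jensen's inequality, the integral of $\psi(\gamma_{\theta_*},c\gamma_\theta)$ over $\{H_2<R\}\setminus I_\eta$ is likewise at most $\psi(\kappa_\eta,c)$.

Letting $\eta\to0$ shows that $Q(p_\theta)$ converges uniformly to $\int_{H_2(x)<R}\psi(\gamma_{\theta_*},c\gamma_\theta)\,dx$. By homogeneity, the substitution $x=\Phi(t)$ turns this integral into $Q_R(\theta)$.

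*Part (b).* Write $g_\sigma$ for the $\mathrm N(0,\sigma^2)$ density. Lemma A.1(ii) and dominated convergence give
$$\sigma\,Q_R'(\sigma)=\int\omega(t)\Big(\frac{t^2}{\sigma^2}-1\Big)g_\sigma(t)\,dt,\qquad \omega(t)=\min\Big\{\frac{g_{\sigma_*}(t)}{g_\sigma(t)},c\Big\}\mathbb 1\{|t|>t_R\}.$$

If $\sigma\le t_R$, the integrand is positive wherever $\omega>0$. If $\sigma\le\sigma_*$, then $\omega$ is a nonconstant, nondecreasing function of $|t|$. The integral is then the covariance of $\omega(t)$ and $t^2/\sigma^2$ under $g_\sigma$, which is positive.

Hence $Q_R'>0$ on $(0,\max\{\sigma_*,t_R\}]$. The maximizers of $Q_R$ therefore form a compact subset of $(\max\{\sigma_*,t_R\},\overline\sigma]$, and the claim follows from the uniform convergence in part (a). ■
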